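# SGD: Any Mini-Batch Size Can Be Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth strongly convex finite sums with zero gradient noise at the solution, the iteration bound of Gower et al. (2019) decreases with the mini-batch size, but at most linearly. It therefore makes mini-batch size one the cheapest. We show that none of these properties carries over from the bound to the algorithm.

Given a condition number $\kappa$ and any set $A\subseteq\{1,\dots,m\}$, we construct a sum of $n$ functions on which ordinary uniform mini-batch SGD behaves as follows. If the mini-batch size is in $A$, a constant stepsize divides the mean squared error by $\sqrt n$ every $\lceil\log_2m\rceil+9$ iterations, from every starting point. Every other mini-batch size up to $\kappa$ needs $\Omega(\kappa\log(1/\epsilon))$ gradient evaluations. This holds for all constant stepsizes and, when $n$ is large, for all stepsize rules, including exact line search.

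In particular, size two can beat both size one and size three by a factor of order $\kappa$. More generally, any curve between $\log(1/\epsilon)$ and the known bound $(\kappa/\tau)\log(1/\epsilon)$ is, up to absolute constants, the true iteration complexity of some problem as a function of the mini-batch size $\tau$.

## 1 Introduction

Our subject is the finite sum problem

$$x^*=\arg\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big]\tag{1}$$

in a very favourable setting. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $\mathcal F_\kappa$ for the class of problems (1), in any dimension and with any $n$, such that:

- each $f_i$ is $\frac12$-strongly convex and $\frac\kappa2$-smooth;
- each $f_i$ is minimized at $x^*=0$;
- $f$ is a quadratic whose Hessian lies between $I$ and $2I$.

We ask how the number of iterations that stochastic gradient descent (SGD) needs on a *fixed* problem can depend on the mini-batch size.

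### 1.1 Background and contributions

**Optimal mini-batch size.** Ma et al. (2018) studied SGD when all $f_i$ share a minimizer. For quadratic losses they found that mini-batch size one minimizes the number of gradient evaluations. Gower et al. (2019) reached the same conclusion for general smooth convex $f_i$ by minimizing an upper bound based on expected smoothness. Gower et al. (2021) did so for structured nonconvex problems with large $n$. The rule has recently been extended to zeroth-order SGD, with a matching worst-case lower bound (arXiv:2612.24408). Mitra (2018) observed that on some quadratics the best size is slightly above one.

*Contributions:* The rule cannot be strengthened to a statement about individual problems, even approximately. There is a problem in $\mathcal F_\kappa$, of size polynomial in $\kappa$, on which *mini-batch size two needs $\Omega(\kappa)$ times fewer gradients than size one* (Corollary 4.1).

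**Monotonicity in the mini-batch size.** The usual picture is a linear speedup up to a critical mini-batch size, followed by saturation (Ma et al., 2018; Yin et al., 2018; Gower et al., 2019). For the linearized dynamics, Mulayoff and Michaeli (2024) proved that the exact stability threshold is nondecreasing in the mini-batch size.

*Contributions:* Beyond quadratics there is no such picture. *The fast mini-batch sizes can form an arbitrary set*, such as the primes below $m$ (Theorem 3.1). Up to constants, *the upper bound of Gower et al. is the only constraint* on how the linear rate depends on the mini-batch size in $\mathcal F_\kappa$ (Theorem 4.2).

**Superlinear speedups.** Such speedups are known for block methods that use curvature information within the block (Qu et al., 2016; Rodomanov and Kropotov, 2020). One can also reduce variance by correlating the samples in a mini-batch (Zhao and Zhang, 2014).

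*Contributions:* We use only gradients and uniformly drawn mini-batches, so the variance at each point scales in the ordinary way. To our knowledge, this is the first example in which uniform mini-batching improves the total complexity of tuned SGD by an unbounded factor on a smooth convex problem with zero gradient noise.

**Lower bounds.** Woodworth and Srebro (2021) determined minimax rates for mini-batch methods under interpolation. Worst-case results of that kind do not compare two mini-batch sizes on one problem. Two of our devices are borrowed. Sending each noise term into a new coordinate is standard; see, for example, Grimmer and Shen (2026). Storing information in the iterate, so that the loss can react to it later, appears in Abbe et al. (2021) and Schliserman et al. (2025).

*Contributions:* We show that any smooth nonnegative function can serve as the noise variance of strongly convex components (Lemma 2.2). We use this to build a problem that detects the mini-batch size. The resulting lower bound matches the upper bound of Gower et al. and holds for adaptive stepsizes.

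### 1.2 Mini-batch SGD and its complexity

We study SGD with $\tau$-nice sampling,

$$x^{k+1}=x^k-\frac{\gamma_k}{\tau}\sum_{i\in S_k}\nabla f_i(x^k),\tag{2}$$

where the $S_k$ are independent uniformly random subsets of $[n]$ of size $\tau$. A *stepsize rule* chooses $\gamma_k\in\mathbb R$ from the problem, $x^0$ and $S_0,\dots,S_k$, possibly at random. It may thus know $x^*$ and see the current mini-batch. Schedules, Polyak stepsizes and line searches are all covered.

**Definition 1.1.** The *iteration complexity* $k_\epsilon(\tau)$ of a problem is the least $k$ for which some stepsize rule gives $\mathbb E\|x^k\|^2\le\epsilon\|x^0\|^2$ for all $x^0$. The *total complexity* is $\tau k_\epsilon(\tau)$.

The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

## 2 Expected Smoothness and Prescribed Gradient Noise

### 2.1 Expected smoothness

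Let $g_\tau(x)$ be the mini-batch gradient in (2). On $\mathcal F_\kappa$, expected smoothness with constant $\mathcal L$ means that $\mathbb E\|g_\tau(x)\|^2\le2\mathcal L(f(x)-f(0))$ for all $x$.

**Theorem 2.1** (Gower et al., 2019, Theorem 3.1 and Proposition 3.8, zero noise case). *Let the $f_i$ be convex, $L_{\max}$-smooth and minimized at $0$. Let $f$ be $L$-smooth and $\mu$-strongly convex. Then expected smoothness holds with*

$$\mathcal L=\frac{n(\tau-1)}{\tau(n-1)}L+\frac{n-\tau}{\tau(n-1)}L_{\max},$$

*and every constant stepsize $0<\gamma\le1/(2\mathcal L)$ gives $\mathbb E\|x^k\|^2\le(1-\gamma\mu)^k\|x^0\|^2$.*

On $\mathcal F_\kappa$ we may take $\mu=1$ and $\gamma=1/(4+\kappa/\tau)$. Hence

$$k_\epsilon(\tau)\le\Big\lceil\Big(4+\frac\kappa\tau\Big)\log\frac1\epsilon\Big\rceil.\tag{3}$$

The bound saturates at $\tau\approx\kappa$, so we concentrate on $\tau\le\kappa$.

### 2.2 Key lemma

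Let $n=2D$ and $d>3D$. We index the components by pairs $(j,s)\in[D]\times\{\pm1\}$ and split the variable into four blocks:

$$x=(y,a,b,z),\qquad a,b,z\in\mathbb R^D,\quad y\in\mathbb R^{d-3D}.$$

We call $x_{[j]}=(a_j,b_j,z_j)$ the *$j$-th row* of $x$, and say that component $(j,s)$ *uses* row $j$.

**Lemma 2.2.** *For each $B>0$ there is $c_B\in(0,1]$ with the following property. Let $V_1,V_2,V_3:\mathbb R^d\to[0,\infty)$ be $B$-smooth and vanish at $0$. Let $6\le\kappa\le D$ and $\lambda=c_B\kappa$. Then there is a problem in $\mathcal F_\kappa$ whose components satisfy*

$$\nabla f_{j,s}(x)=x+s\sqrt\lambda\,\Big(0,\ \sqrt{V_1(x)}\,e_j,\ \sqrt{V_2(x)}\,e_j,\ \sqrt{V_3(x)}\,e_j\Big)\quad\text{whenever }x_{[j]}=0.\tag{4}$$

*The average $f$ does not depend on $V_1,V_2,V_3$.*

The proof is in Appendix B. The functions $V_\ell$ need not be convex, because the large curvature of $f_{j,s}$ in row $j$ absorbs the mixed second derivatives.

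## 3 Complexity Analysis

### 3.1 Main results

Fix an integer $m\ge1$ and put

$$J=\lceil\log_2m\rceil+9,\qquad\mathcal C=\Big\{x:\ \|(a,b,z)\|<\frac{\|x\|}{256\,m}\Big\}.$$

The set $\mathcal C$ is an open cone. By Markov's inequality, it contains a standard Gaussian starting point with probability at least $1-Cm^2n/d$.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds. Let $\kappa\ge6$ and $A\subseteq[m]$. For every even $n\ge\kappa^{C_0J}$ and every $d>3n/2$, there is a problem in $\mathcal F_\kappa$ with these properties.*

*(i) Let $\tau\in A$ and $\gamma_k=1$. For every $x^0\in\mathbb R^d$ and every integer $l\ge0$,*

$$\mathbb E\|x^{lJ}\|^2\le n^{-l/2}\|x^0\|^2.$$

*(ii) Let $\tau\notin A$, $\tau\le\kappa$ and $x^0\in\mathcal C$. For every constant stepsize and every $k$,*

$$\mathbb E\|x^k\|^2\ge e^{-C\tau k/\kappa}\|x^0\|^2.$$

*(iii) Let $x^0\in\mathcal C$. Use any stepsize rule and any mini-batch sizes $\tau_k\notin A$ with $\tau_k\le\kappa$, where $\tau_k$ may depend on the past. With probability at least $1-n^{-1/4}$,*

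$$\|x^k\|^2\ge\exp\Big(-\frac C\kappa\sum_{l<k}\tau_l\Big)\|x^0\|^2\qquad\text{for all }k\le n^{1/5}.$$

So (3) is tight outside $A$, while inside $A$ the dependence on $\kappa$ disappears. The fast behaviour does not require an exactly tuned stepsize.

**Proposition 3.2.** *Suppose in addition that $n\ge\kappa^{CJ\log\kappa}$ for a large enough $C$. Let $\tau\in A$, and let $\gamma$ be any constant stepsize with*

$$|1-\gamma|\le\min\Big\{\tfrac14,\ c\sqrt{\kappa/m^3}\Big\}.$$

*Then SGD reaches $\mathbb E\|x^k\|^2\le\epsilon\|x^0\|^2$ within $C(J\log\kappa+\log(1/\epsilon))$ iterations, from every $x^0$.*

The slow behaviour cannot be repaired by averaging or extrapolating the iterates.

**Proposition 3.3.** *Let $\tau\notin A$ and $x^0=(y,0,0,0)$. With probability at least $1-(k\tau)^2/n$, the following holds for all stepsize sequences at once: every affine combination $\hat x$ of $x^0,\dots,x^k$ satisfies $\|\hat x\|^2\ge e^{-C\tau k/\kappa}\|x^0\|^2$.*

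The rest of this section gives the construction and analyses it when the sampled rows of the iterate are zero. Appendices C and D remove that restriction and complete the proofs.

### 3.2 Choosing the noise

Each block has a role. After a long step, $a$ is nearly proportional to a sign vector with $\tau$ nonzero entries, so it records the mini-batch size. If this size is in $A$, a little noise is released into $z$. The share of $z$ in the iterate then doubles at every step, and once it is large, all noise stops. The block $b$ prevents a stepsize rule from assembling a size in $A$ out of several smaller mini-batches.

A *pattern* is a nonzero vector $u\in\{0,\pm1\}^D$. Its size $|u|$ is its number of nonzero entries, and we write $\bar u=(0,u,0,0)$. For $x\ne0$ define

$$\rho(x)=\frac{\|z\|}{\|x\|},\qquad\Delta_u(x)^2=\min_{t\in\mathbb R}\|tx-\bar u\|^2=|u|-\frac{\langle\bar u,x\rangle^2}{\|x\|^2}.$$

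**Lemma 3.4.** *Given $a\in\mathbb R^D$, there is, up to sign, at most one pattern $u$ such that $\|ta-u\|\le\frac14$ for some $t\in\mathbb R$.*

*Proof.* We have $|ta_j|\in[\frac34,\frac54]$ on the support of $u$, and $|ta_j|\le\frac14$ elsewhere. So the support is $\{j:|a_j|>\|a\|_\infty/2\}$, and on it $u_j=\operatorname{sign}(ta_j)$. ∎

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. Set

$$\delta=\frac1{16\sqrt m},\qquad\eta=\frac1{128\,m}.$$

With sums running over one pattern from each pair $\pm u$, define

$$\alpha=\frac1{m^2}\sum_{|u|\in A}\chi\Big(\frac{\Delta_u^2}{\delta^2}\Big),\qquad\beta=\frac1m\sum_{|u|\in[m]\setminus A}\chi\big(16\Delta_u^2\big),$$

$$\psi=\alpha+32\rho^2\Big(1-\chi\Big(\frac{\rho^2}{4\eta^2}\Big)\Big),\qquad Q=\chi(4\rho^2).$$

We will use the following facts.

- By Lemma 3.4, each sum has at most one nonzero term. In particular, $\beta\le1$.
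- If $\rho\le\eta$ then $\psi=\alpha$, and if $\rho\ge2\eta$ then $\psi\ge32\rho^2$.
- If $\rho\le\frac14$ then $Q=1$, and if $\rho\ge\frac12$ then $Q=0$.

Now let

$$V_1=Q\|x\|^2,\qquad V_2=Q\beta\|x\|^2,\qquad V_3=Q\psi\|x\|^2,\tag{5}$$

with $V_\ell(0)=0$. By Lemma A.2, these functions are $B$-smooth for an absolute constant $B$. The problem in Theorem 3.1 is the one that Lemma 2.2 produces from (5). In particular, $\lambda/\kappa$ is an absolute constant.

Call a mini-batch $S$ *clean for $x$* if its components use distinct rows and $x$ vanishes on those rows. Then $u=\sum_{(j,s)\in S}se_j$ is a pattern of size $\tau$. By (4), the step from $x\ne0$ is

$$x^+=(1-\gamma)x-\gamma\xi,\qquad\xi=\frac{\sqrt{\lambda Q}\,\|x\|}{\tau}\big(0,\ u,\ \sqrt\beta\,u,\ \sqrt\psi\,u\big),\tag{6}$$

where $Q,\beta,\psi$ are evaluated at $x$. The vectors $x$ and $\xi$ have disjoint supports, and

$$\|\xi\|^2=\frac{\lambda Q}\tau(1+\beta+\psi)\|x\|^2.\tag{7}$$

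If $x^+\neq0$, let $w=\gamma^2\|\xi\|^2/\|x^+\|^2\in[0,1]$ be the share of the new noise in $x^+$. Then

$$\rho(x^+)^2=(1-w)\rho(x)^2+w\,\frac{\psi}{1+\beta+\psi}.\tag{8}$$

### 3.3 Mini-batch sizes in $A$

**Lemma 3.5.** *Let $\tau\in A$ and $|1-\gamma|\le\min\{\frac14,\frac1{100}\sqrt{\lambda/m^3}\}$. In any sequence of clean steps with stepsize $\gamma$, all but at most $J$ steps satisfy $\|x^+\|^2\le\frac12\|x\|^2$. If $\gamma=1$, then $x^J=0$.*

*Proof.* Zero is a fixed point, so we only follow nonzero iterates. The assumption on $\gamma$ gives

$$\theta:=\frac{|1-\gamma|\,\tau}{\gamma\sqrt\lambda}\le\frac\delta4.$$

If $\rho(x)\le\frac14$, then $Q=1$. By (6), a multiple of $x^+$ then equals

$$\big(0,u,\sqrt\beta\,u,\sqrt\psi\,u\big)+e,\qquad\|e\|=\theta,\tag{9}$$

where $e$ vanishes on the rows used by the mini-batch. In particular, $w\ge\frac12$.

*Step 1: $\rho$ reaches $2\eta$ within three steps.* Suppose that $\rho(x^0),\rho(x^1),\rho(x^2)<2\eta$. By (9), the $a$-block of a multiple of $x^1$ is within $\frac14$ of a pattern of size $\tau\in A$. Lemma 3.4 gives $\beta(x^1)=0$. Hence a multiple $tx^2$ is the orthogonal sum $\bar u+(0,0,0,\sqrt\psi\,u)+e$, with $|u|=\tau$ and $\psi=\psi(x^1)$. It follows that

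$$\Delta_u(x^2)^2=\tau\,\frac{\psi\tau+\theta^2}{\|tx^2\|^2}\le\tau\rho(x^2)^2+\theta^2\le4m\eta^2+\frac{\delta^2}{16}=\frac{\delta^2}8.$$

So $\alpha(x^2)=m^{-2}$, and (8) gives $\rho(x^3)^2\ge1/(6m^2)\ge4\eta^2$.

*Step 2: $\rho$ doubles.* If $2\eta\le\rho(x)\le\frac14$, then (8) gives

$$\rho(x^+)^2\ge\frac12\cdot\frac{32\rho(x)^2}{2+32\rho(x)^2}\ge4\rho(x)^2.$$

Since $2\eta=1/(64m)$, we have $\rho(x^k)\ge\frac14$ for some $k\le3+\lceil\log_2(16m)\rceil=J-2$.

*Step 3: the noise stops.* If $\rho(x)\ge\frac14$, then $\psi\ge2$, and (8) gives $\rho(x^+)^2\ge(1-w)\rho(x)^2+w/2$. So the condition $\rho\ge\frac14$ persists. There are two cases.

- If $\|\xi\|\le\frac12\|x\|$, then $\|x^+\|^2\le(\frac1{16}+\frac{25}{64})\|x\|^2\le\frac12\|x\|^2$.
- Otherwise $w\ge\frac12$, so $\rho(x^+)\ge\frac12$. From then on $Q=0$, and each step multiplies the iterate by $1-\gamma$.

The second case occurs at most once, which proves the first claim. If $\gamma=1$ and $\rho(x)\ge\frac14$, then either $x^+=0$ or $w=1$. In the latter case $Q(x^+)=0$, so the following iterate is zero. ∎

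### 3.4 Mini-batch sizes outside $A$

For $x\ne0$ define the *margin*

$$M(x)=\min\Big\{\eta^2-\rho(x)^2,\ \ \min_{|v|\in A}\Big[\Delta_v(x)^2-\delta^2\Big(2-\frac{|v|}m\Big)\Big]\Big\},$$

where $v$ ranges over patterns. We always have $M\le\eta^2$. If $x\in\mathcal C$, then $\rho(x)\le\eta/2$ and $\Delta_v(x)^2\ge\frac12$ for all $v$, so $M(x)\ge\eta^2/2$.

**Lemma 3.6.** *Let $M(x)\ge0$. Take a clean step with $\tau\notin A$ and any $\gamma\in\mathbb R$. Then*

$$\|x^+\|^2\ge\Big((1-\gamma)^2+\frac{\gamma^2\lambda}\tau\Big)\|x\|^2\ge\frac{\|x\|^2}{1+\tau/\lambda},\tag{10}$$

$$M(x^+)\ge(1-w)M(x)+w\eta^2.\tag{11}$$

*Proof.* Since $M(x)\ge0$, we have $\rho(x)\le\eta$ and $\alpha(x)=0$. Hence $Q=1$ and $\psi=0$. Inequality (10) follows from (7) and minimization over $\gamma$.

By (8), $\rho(x^+)^2=(1-w)\rho(x)^2$, so the first term of $M(x^+)$ satisfies (11).

Now fix a pattern $v$ with $|v|\in A$. Write $v=v'+v''$, where $v''$ is the part of $v$ on the rows used by the mini-batch. If $v''=0$, then

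$$\Delta_v(x^+)^2=(1-w)\Delta_v(x)^2+w|v|.$$

The term of $v$ then satisfies (11), because $|v|-2\delta^2\ge\eta^2$.

If $v''\ne0$, we show that the term of $v$ is at least $\eta^2$. This suffices because $M(x)\le\eta^2$. We use the decomposition

$$\Delta_v(x^+)^2=\min_t\Big\{\|t(1-\gamma)x-\overline{v'}\|^2+\|t\gamma\xi+\overline{v''}\|^2\Big\}.$$

*Case 1: $v'=0$.* Since $|v|\ne\tau$, the mini-batch uses a row inside the support of $v$ and a row outside it. The $a$-entries of $\xi$ on these two rows have equal absolute value. Therefore

$$\Delta_v(x^+)^2\ge\min_p\{(1-p)^2+p^2\}=\tfrac12.$$

*Case 2: $v'\ne0$ and $|v'|\notin A$.* If $\Delta_{v'}(x)>\frac18$, then $\Delta_v(x^+)^2>\frac1{64}$. Otherwise $\beta(x)=1/m$, and any row in the support of $v''$ gives

$$\Delta_v(x^+)^2\ge\min_p\Big\{(1-p)^2+\frac{p^2}m\Big\}=\frac1{m+1}.$$

In Cases 1 and 2 we get $\Delta_v(x^+)^2\ge3\delta^2$, so the term of $v$ is at least $\delta^2\ge\eta^2$.

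*Case 3: $|v'|\in A$.* Here $\Delta_v(x^+)^2\ge\Delta_{v'}(x)^2\ge\delta^2(2-|v'|/m)$. Since $|v|\ge|v'|+1$, the term of $v$ is at least $\delta^2/m\ge\eta^2$. ∎

## 4 Optimal Mini-Batch Size

### 4.1 Size two against sizes one and three

Theorem 3.1 with $m=2$ and $A=\{2\}$ gives the following.

**Corollary 4.1.** *For every $\kappa\ge6$ there is a problem in $\mathcal F_\kappa$, with $n,d\le\kappa^C$, such that for all $\epsilon\in(0,1)$:*

- *with $\tau=2$ and stepsize one, $20\lceil2\log(1/\epsilon)/\log n\rceil$ gradient evaluations give $\mathbb E\|x^k\|^2\le\epsilon\|x^0\|^2$ from every $x^0$;*
- *with $\tau=1$ or $\tau=3$, every constant stepsize needs at least $c\kappa\log(1/\epsilon)$ gradient evaluations from every $x^0\in\mathcal C$.*

A sharper estimate of $\mathcal L$ would not reveal this gap. At $x=(y,0,0,0)$ we have $f(x)-f(0)=\frac12\|x\|^2$, and (4) gives

$$\mathbb E\|g_\tau(x)\|^2=\Big(1+\frac{n-\tau}{\tau(n-1)}\lambda\Big)\|x\|^2.$$

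So for every choice of $A$ and every $\tau\le\kappa$, the best expected smoothness constant is $\Theta(\kappa/\tau)$. The function $f$ does not depend on $A$ either.

### 4.2 Arbitrary complexity curves

**Theorem 4.2.** *Let $\kappa\ge6$, $m\le\kappa$ and $0<\epsilon\le\kappa^{-J}$. Let $K_1,\dots,K_m$ be any numbers with $1\le K_\tau\le\kappa/\tau$. Then there is a problem in $\mathcal F_\kappa$ such that*

$$c\,K_\tau\log\frac1\epsilon\ \le\ k_\epsilon(\tau)\ \le\ C\,K_\tau\log\frac1\epsilon\qquad\text{for all }\tau\in[m].$$

*The upper bound is attained by a schedule that switches once between two constant stepsizes.*

By (3), the condition $K_\tau\le\kappa/\tau$ is necessary up to a constant factor.

*Proof.* For each $\tau\in[m]$, take the problem of Theorem 3.1 with condition number $\kappa_\tau=\max\{6,\tau K_\tau\}$ and $A=[m]\setminus\{\tau\}$. Use the same large $n$ for all of them. Let $f_i$ be the sum of their $i$-th components, each acting on its own variables. This problem lies in $\mathcal F_\kappa$, and (2) runs on each of the $m$ parts with the same mini-batches and stepsizes. Note that $K_\tau\le\kappa_\tau/\tau\le6K_\tau$.

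*Upper bound.* Fix $\tau$. Take $J$ steps with stepsize one, followed by $P=\lceil30K_\tau\log(1/\epsilon)\rceil$ steps with stepsize $1/(10K_\tau)$. Each of these steps multiplies the norm of any part by at most $\kappa$.

Theorem 2.1 applies to part $\tau$ in the second phase. Its mean squared error is therefore multiplied in total by at most $\kappa^{2J}e^{-P/(10K_\tau)}\le\epsilon$. On every other part, Theorem 3.1(i) gives a factor of at most $n^{-1/2}\kappa^{2P}$, which is below $\epsilon$ for large $n$. Since $J\le\log(1/\epsilon)$, we have $J+P\le CK_\tau\log(1/\epsilon)$.

*Lower bound.* Start in the cone $\mathcal C$ of part $\tau$, with all other parts zero. For every stepsize rule and every $k\le n^{1/5}$, Theorem 3.1(iii) gives

$$\mathbb E\|x^k\|^2\ge\tfrac12e^{-Ck/K_\tau}\|x^0\|^2.$$

This proves the claim for large $n$. ∎

### 4.3 Scope of the examples

Two elementary observations explain why earlier analyses could not see this behaviour.

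**One-step arguments.** For fixed $x$, the quantity $G_\tau=\mathbb E\|g_\tau(x)\|^2$ is nonincreasing in $\tau$, and $G_1\le2\tau G_\tau$ for $\tau\le n/2$. Suppose that $\mathbb E\|x-\gamma g_\tau(x)\|^2\le(1-r)\|x\|^2$ for such a $\tau$. Expanding the square shows that the same inequality holds for all larger mini-batches. It also holds for size one, with $\gamma/(2\tau)$ and $r/(2\tau)$ in place of $\gamma$ and $r$. So an argument that contracts the squared distance at every step cannot show more than a linear speedup, up to a factor of two. Our fast runs may first move away from $x^*$.

**Quadratic components.** Draw each mini-batch of size $\tau$ uniformly from one of size $\tau+1$, and fix the stepsizes in advance. If the $f_i$ are quadratic, the smaller-batch iterate has conditional mean equal to the larger-batch iterate, given the larger mini-batches. By Jensen's inequality, the mean squared error is nonincreasing in $\tau$. Our components are not quadratic, and they are not twice differentiable at $x^*$.

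The examples are large. In Theorem 3.1, $n$ can be polynomial in $\kappa$ for fixed $m$, and quasi-polynomial for $m\le\kappa$. The proof of Theorem 4.2 may take $n$ exponentially large. The lower bounds concern iteration (2) with uniform sampling. A method with extra memory could simulate any mini-batch size.

## References

- Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.
- *Critical batch size and the single-sample rule for zeroth-order SGD under interpolation.* arXiv:2612.24408, 2026.
- Gower, R. M., Loizou, N., Qian, X., Sailanbayev, A., Shulgin, E., and Richtárik, P. SGD: General analysis and improved rates. *ICML*, 2019. arXiv:1901.09401.
- Gower, R. M., Sebbouh, O., and Loizou, N. SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. *AISTATS*, 2021.
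- Grimmer, B. and Shen, Q. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
- Ma, S., Bassily, R., and Belkin, M. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.
- Mitra, P. P. Fast convergence for stochastic and distributed gradient descent in the interpolation limit. arXiv:1803.02922, 2018.
- Mulayoff, R. and Michaeli, T. Exact mean square linear stability analysis for SGD. *COLT*, 2024.
- Qu, Z., Richtárik, P., Takáč, M., and Fercoq, O. SDNA: Stochastic dual Newton ascent for empirical risk minimization. *ICML*, 2016.
- Rodomanov, A. and Kropotov, D. A randomized coordinate descent method with volume sampling. *SIAM Journal on Optimization*, 2020.
- Schliserman, M., Sherman, U., and Koren, T. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.
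- Woodworth, B. and Srebro, N. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.
- Yin, D., Pananjady, A., Lam, M., Papailiopoulos, D., Ramchandran, K., and Bartlett, P. Gradient diversity: A key ingredient for scalable distributed learning. *AISTATS*, 2018.
- Zhao, P. and Zhang, T. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080, 2014.

# Appendix

The constant $C_0$ is chosen last. Since $m\le2^J$ and $\kappa\ge6$, the hypothesis $n\ge\kappa^{C_0J}$ lets us assume that $n$ exceeds any fixed polynomial in $m$, $J$ and $\kappa^J$.

## A Elementary Results

**Lemma A.1.** *Let $g$ be $C^2$ near the unit sphere, with $|g|,\|\nabla g\|,\|\nabla^2g\|\le B$ on the sphere. Then $V(x)=\|x\|^2g(x/\|x\|)$, with $V(0)=0$, is $CB$-smooth.*

*Proof.* The first two derivatives of $x\mapsto x/\|x\|$ have operator norms at most $C/\|x\|$ and $C/\|x\|^2$. By the chain and product rules, $\|\nabla V(x)\|\le CB\|x\|$ and $\|\nabla^2V(x)\|\le CB$ for $x\ne0$. So $\nabla V$ is continuous at $0$, and integrating along segments proves the claim. ∎

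**Lemma A.2.** *The functions in (5) are $B$-smooth for an absolute constant $B$.*

*Proof.* By Lemma A.1 and the product rule, it suffices to extend $Q,\beta,\psi$ from the unit sphere so that their values and first two derivatives are bounded there by absolute constants. The values are clearly bounded.

Let $\Pi$ be an orthogonal projection and $0<r\le1$. The derivatives of $\chi(\|\Pi x\|^2/r^2)$ vanish unless $\|\Pi x\|\le r$. Its gradient therefore has norm at most $C/r$, and its Hessian has norm at most $C/r^2$.

On the sphere, $\rho^2=\|z\|^2$ and $\Delta_u^2=|u|\,\|\Pi_ux\|^2$, where $\Pi_u$ projects onto $\bar u^\perp$. We use these formulas as the extensions. By Lemma 3.4, at most one term of $\alpha$ and one term of $\beta$ contributes at any point.

- A term of $\beta$ has $r^2\ge1/(16m)$ and coefficient $1/m$.
- A term of $\alpha$ has $r^2\ge1/(256m^2)$ and coefficient $1/m^2$.
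- The function $Q$ has $r=\frac12$.
- In $\|z\|^2\chi(\|z\|^2/r^2)$ with $r=2\eta$, the factor $\|z\|^2$ is at most $r^2$ wherever the second factor has a nonzero derivative. Its gradient there has norm at most $2r$.

In each case the first two derivatives are bounded by an absolute constant. ∎

## B Proof of Lemma 2.2

For $v\ge0$ and $t\in\mathbb R$, define the continuous function

$$h(v,t)=\frac{tv}{\sqrt{v+t^2}},\qquad h(0,0)=0.$$

It is $C^\infty$ where $R^2:=v+t^2>0$, and $h(r^2v,rt)=r^2h(v,t)$ for $r>0$. Since $\{v\ge0,\ R=1\}$ is compact, this scaling gives

$$|h_v|\le C,\qquad|h_{tt}|\le C,\qquad|h_{vt}|\le C/R,\qquad|h_{vv}|\le C/R^2.$$

Let $V\ge0$ be $B$-smooth, so that $\|\nabla V\|^2\le2BV$. We claim that $\Psi(x,t)=h(V(x),t)$ is $B'$-smooth, where $B'\ge1$ depends only on $B$.

If $V$ is positive and $C^2$, the blocks of the Hessian of $\Psi$ are

$$h_v\nabla^2V+h_{vv}\nabla V\nabla V^\top,\qquad h_{vt}\nabla V,\qquad h_{tt}.$$

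All are bounded in terms of $B$, because $V\le R^2$. For general $V$, mollify and add a small positive constant, which preserves $B$-smoothness. A function $\Psi$ is $B'$-smooth exactly when both $\frac{B'}2\|\cdot\|^2\pm\Psi$ are convex, and this property passes to pointwise limits. The claim follows.

Let $\vartheta=1/(6B')$. For $s=\pm1$ and $t\in\mathbb R^3$, set

$$F_s(x,t)=\frac12\|x\|^2+\frac12\|t\|^2+s\vartheta\sum_{\ell=1}^3h(V_\ell(x),t_\ell).$$

The last term is $\frac12$-smooth, so $F_s$ is $\frac12$-strongly convex and $\frac32$-smooth. With $\Lambda=\kappa/6\ge1$, define

$$f_{j,s}(x)=F_s\big(x,\sqrt\Lambda\,x_{[j]}\big).$$

The linear map inside $F_s$ has squared singular values in $[1,1+\Lambda]$. Hence $f_{j,s}$ is $\frac12$-strongly convex, and it is smooth with constant $\frac32(1+\Lambda)\le\kappa/2$.

Since $h(v,0)=0$ and $h_t(v,0)=\sqrt v$ for all $v\ge0$, formula (4) holds with $\lambda=\vartheta^2\kappa/6$. In particular, $\nabla f_{j,s}(0)=0$. Finally, the terms containing $s$ cancel in the average, so

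$$f(x)=\frac12\|x\|^2+\frac\Lambda{2D}\|(a,b,z)\|^2.$$

Its Hessian lies between $I$ and $2I$. ∎

## C Proof of Theorem 3.1(i) and Proposition 3.2

Let $\tau\in A$, and let $\gamma$ be as in Lemma 3.5. For each mini-batch, the step map fixes $0$ and has Lipschitz constant at most $1+\frac54\cdot\frac\kappa2\le\kappa$. By Lemma 3.5, $k$ clean steps multiply the squared norm by at most

$$B_k=(2\kappa^2)^J2^{-k}.$$

If $\gamma=1$ and $k=J$, we may take $B_k=0$ instead.

Draw $S_0,\dots,S_{k-1}$, and let $E$ be the event that the $k\tau$ sampled components use distinct rows. Any two of them share a row with probability at most $2/n$, so

$$\mathbb P(E^c)\le(k\tau)^2/n.\tag{12}$$

Let $\tilde x^0$ be $x^0$ with all used rows set to zero. Each row is used with probability at most $2k\tau/n$, so

$$\mathbb E\|x^0-\tilde x^0\|^2\le\frac{2k\tau}n\|x^0\|^2.$$

Run SGD from $\tilde x^0$ with the same mini-batches. On $E$, formula (6) shows that rows not yet used stay zero, so all $k$ steps of this run are clean. Therefore, on $E$,

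$$\|x^k\|^2\le2B_k\|x^0\|^2+2\kappa^{2k}\|x^0-\tilde x^0\|^2.$$

Off $E$ we use $\|x^k\|\le\kappa^k\|x^0\|$. Together these give, for every $x^0$,

$$\mathbb E\|x^k\|^2\le\Big(2B_k+\frac{5\kappa^{2k}k^2m^2}n\Big)\|x^0\|^2.\tag{13}$$

For $\gamma=1$ and $k=J$, the factor in (13) is at most $n^{-1/2}$. Applying this conditionally to successive groups of $J$ steps proves Theorem 3.1(i).

For Proposition 3.2, let $J'=\lceil J\log_2(2\kappa^2)\rceil+2$ and $k=2J'$. Then $2B_k\le2^{-J'-1}$. The second term in (13) is also at most $2^{-J'-1}$ when $n\ge\kappa^{CJ\log\kappa}$. So every $2J'$ steps multiply the mean squared error by at most $2^{-J'}$. Accuracy $\epsilon$ is reached within $2J'+2\log_2(1/\epsilon)$ steps. ∎

## D Proof of Theorem 3.1(ii), (iii) and Proposition 3.3

Put $\zeta=n^{-1/4}$. Given $x\ne0$ and a mini-batch, let $\tilde x$ be $x$ with the rows used by that mini-batch set to zero. Call the mini-batch *good for $x$* if it uses distinct rows and $\|x-\tilde x\|\le\zeta\|x\|$. For $\tau\le\kappa$, (12) and Markov's inequality give

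$$\mathbb P(\text{the mini-batch is not good for }x)\le\frac{\tau^2}n+\frac{2\tau}{n\zeta^2}\le\frac{3\tau}{\sqrt n}.\tag{14}$$

**Lemma D.1.** *Let $\nu=C_1m\kappa\zeta$, where $C_1$ is a large absolute constant. Suppose that $M(x)\ge\nu$ and that the mini-batch is good for $x$, with size $\tau\notin A$ and $\tau\le\kappa$. Then for every $\gamma\in\mathbb R$ there is $w\in[c\min\{1,\gamma^2\},1]$ such that*

$$\|x^+\|^2\ge e^{-C\tau/\kappa}\|x\|^2,\qquad M(x^+)\ge(1-w)M(x)+w\eta^2-\nu.$$

*Proof.* On the unit sphere, $\rho^2$ and all $\Delta_v^2$ with $|v|\le m$ are $2m$-Lipschitz. Hence, for nonzero $x$ and $x'$,

$$|M(x)-M(x')|\le4m\,\frac{\|x-x'\|}{\|x\|}.\tag{15}$$

In particular, $M(\tilde x)\ge M(x)-4m\zeta\ge0$. The mini-batch is clean for $\tilde x$, so Lemma 3.6 applies to the step $\tilde x\mapsto\tilde x^+$ with stepsize $\gamma$. Let $w$ be the noise share of that step. Since $\lambda/\tau\ge c$, (7) and (10) give

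$$w\ge c\min\{1,\gamma^2\},\qquad\|\tilde x^+\|\ge c(1+|\gamma|)\|x\|.$$

By smoothness of the components,

$$\|x^+-\tilde x^+\|\le(1+|\gamma|\kappa)\,\zeta\|x\|\le C\kappa\zeta\|\tilde x^+\|.$$

Combining this with (11) and (15) proves the bound on $M(x^+)$. Combining it with (10) gives

$$\|x^+\|^2\ge\frac{(1-C\kappa\zeta)^2(1-\zeta)^2}{1+\tau/\lambda}\,\|x\|^2.$$

We may assume $C\kappa\zeta\le1/\kappa$, so the bound on the norm follows. ∎

**Proof of Theorem 3.1(iii).** We have $M(x^0)\ge\eta^2/2$. Since $M\le\eta^2$, Lemma D.1 shows that a good step lowers the margin by at most $\nu$.

We may assume $2n^{1/5}\nu\le\eta^2/2$. If the first $\lfloor n^{1/5}\rfloor$ mini-batches are all good, the margin then stays at least $\nu$, and Lemma D.1 applies at each of these steps. Multiplying its norm bounds gives the stated inequality.

Both $x^k$ and $\tau_k$ are determined before $S_k$ is drawn. By (14), the probability that one of these mini-batches is not good is at most $3\kappa n^{1/5}/\sqrt n\le n^{-1/4}$. ∎

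**Proof of Theorem 3.1(ii).** Suppose first that $|\gamma|<1/\kappa$. Let $H$ be the Hessian of $f$. Since $\nabla f$ is linear, $\mathbb Ex^k=(I-\gamma H)^kx^0$. Jensen's inequality gives

$$\mathbb E\|x^k\|^2\ge(1-2/\kappa)^{2k}\|x^0\|^2\ge e^{-6k/\kappa}\|x^0\|^2.$$

Now let $|\gamma|\ge1/\kappa$. Then $w\ge c/\kappa^2$ in Lemma D.1, so we may assume $\nu\le w\eta^2/2$. A good step therefore preserves the inequality $M\ge\eta^2/2$, with no limit on the number of steps.

By (14), the first $k$ mini-batches are all good with probability at least $(1-3\tau/\sqrt n)^k\ge e^{-\tau k/\kappa}$. On that event, $\|x^k\|^2\ge e^{-C\tau k/\kappa}\|x^0\|^2$. Taking expectations completes the proof. ∎

**Proof of Proposition 3.3.** Assume $x^0\ne0$, and work on the event $E$ of (12), which does not depend on the stepsizes. All steps are then clean. Lemma 3.6 gives $M(x^l)\ge0$ throughout. So the noise vectors in (6) satisfy $\|\xi^l\|^2\ge(\lambda/\tau)\|x^l\|^2>0$.

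The vectors $x^0,\xi^0,\dots,\xi^{k-1}$ are mutually orthogonal. For $r\le k$, define

$$q^r=\frac{x^0}{\|x^0\|^2}-\sum_{l<r}\frac{\xi^l}{\|\xi^l\|^2}.$$

Induction on $l$ in (6) shows that $\langle q^r,x^l\rangle=1$ for all $l\le r$. In particular, $\|x^r\|\ge1/\|q^r\|$. For $r<k$ it follows that

$$\|q^{r+1}\|^2=\|q^r\|^2+\frac1{\|\xi^r\|^2}\le\Big(1+\frac\tau\lambda\Big)\|q^r\|^2.$$

Every affine combination $\hat x$ of $x^0,\dots,x^k$ has $\langle q^k,\hat x\rangle=1$. Hence

$$\|\hat x\|^2\ge\|q^k\|^{-2}\ge(1+\tau/\lambda)^{-k}\|x^0\|^2\ge e^{-C\tau k/\kappa}\|x^0\|^2.\qquad∎$$
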